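# Resource-Constrained Expected Improvement Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we strengthen the guarantee available for planning in Bayesian Optimization with Resources (BOR). A BOR planner scores a leaf of its search tree by choosing, from finitely many candidates, an affordable set of experiments with large expected improvement. Dolatnia, Fern, and Fern proved approximation ratios of $1/(|R|+2)$ for r-uniform costs on $|R|$ resources and $1/3$ for partition costs. General submodular maximization raises these to essentially $1-1/e\approx 0.632$, with $|R|$ fixed in the first case, and cannot go further. We give randomized polynomial-time algorithms with larger expected ratios: $0.67$ for arbitrary nonnegative costs on any fixed number of resources, and $0.645$ for partition costs on any number of resources or for any other matroid constraint. Both hold for every Gaussian Process posterior, with or without noise, and for every log-concave predictive distribution with suitable sampling access. The main tool is an isoperimetric inequality, which shows that independent rounding can be poor only when the experiments can be clustered.

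## Introduction

We study how to choose a set of costly experiments when each one draws on a limited stock of resources. In Bayesian Optimization (BO), such a set is commonly scored by its expected improvement (EI), the expected amount by which its best outcome exceeds a reference value. The outcomes are usually modeled by a Gaussian Process (GP) and may be strongly correlated.

Dolatnia, Fern, and Fern (2016) met this problem at the leaves of their BOR search tree. Their Theorem 1 states that greedy selection obtains a fraction $1/(|R|+2)$ of the optimal EI for r-uniform cost functions and $1/3$ for partition cost functions. The proof uses only that EI is monotone and submodular. No argument of that kind can pass $1-1/e$ in polynomial time unless P = NP (Feige 1998). *Our goal is to pass this barrier for every GP posterior by using the shape of the distribution.*

As an example, suppose that a linear relaxation spreads one unit of weight over many experiments with identical outcomes. Independent rounding selects none of them with probability about $1/e$. The loss is avoidable, since we could group these experiments and select exactly one. Hard coverage instances produce the same loss from experiments that are pairwise unlike, so that there is nothing to group.

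Our first contribution is to show that log-concave distributions, including all Gaussians, cannot behave in this way. We prove a single inequality between the value of the relaxation, the value of independent rounding, and a measure of how well the experiments cluster.

Our second contribution is a pair of randomized algorithms built on this inequality. For a finite candidate set and a GP posterior, they obtain the following ratios in expectation and in polynomial time.

| Cost function | Dolatnia et al. | Best earlier ratio | This paper |
|---|---|---|---|
| r-uniform, fixed $\lvert R\rvert$ | $1/(\lvert R\rvert+2)$ | $1-1/e-\varepsilon$ | $0.67$ |
| Arbitrary, fixed $\lvert R\rvert$ | none | $1-1/e-\varepsilon$ | $0.67$ |
| Partition, fixed $\lvert R\rvert$ | $1/3$ | $1-1/e$ | $0.67$ |
| Partition, any $\lvert R\rvert$ | $1/3$ | $1-1/e$ | $0.645$ |

There is no restriction on the means, kernel, noise level, reference value, or number of experiments selected. The algorithms replace greedy selection, and we make no new claim about greedy itself.

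**Related Work.** Wilson, Hutter, and Deisenroth (2018) use submodularity to justify greedy maximization of EI and related criteria. The best earlier ratios that we know for arbitrary correlated outcomes are the general submodular ones: $1-1/e$ for a matroid (Calinescu et al. 2011) and $1-1/e-\varepsilon$ for a fixed number of budgets (Kulik, Shachnai, and Tamir 2013). Recent algorithms improve on greedy for intersections of many matroids (Feldman and Ward 2026; Singer and Thiery 2026), with ratios that still tend to zero as the number of matroids grows.

Approximation schemes are known when the outcomes are independent (Chen et al. 2016; Mehta et al. 2020), including under a fixed number of budgets (Liu 2026). Bhore, Chan, and Manurangsi (2026) study when geometric structure permits better ratios for maximum coverage. Our problem is a coverage problem for half-spaces in unbounded dimension, and the structure we use lies in the measure.

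Several of our tools are borrowed. The relaxation is the coverage linear program (Ageev and Sviridenko 2004). The clustering is min-wise hashing (Broder 1997; Kleinberg and Tardos 2002). Choosing one member per cluster and rounding the leftover weight independently follows Chudak and Shmoys (2003). We handle budgets by enumeration as in Kulik, Shachnai, and Tamir (2013), and small expectations by importance sampling as in Karp, Luby, and Madras (1989). Proposition 1 is in the spirit of log-concave isoperimetry (Kannan, Lovász, and Simonovits 1995) and rests on a theorem of Ball (1988). The new elements are Propositions 1 and 2 and their use in rounding.

## Problem Setup

**Leaf States.** A leaf specifies a set $\mathcal X$ of $n$ candidate experiments, a set $X'$ of running experiments, a resource vector $r$, and a limit $k$ on the number of new experiments. Permitted repetitions are listed as separate candidates. Experiment $i$ has a nonnegative rational cost vector $C(i)$, indexed by the resources $R$. A set $X\subseteq\mathcal X$ is *feasible* if $|X|\le k$ and $\sum_{i\in X}C(i)\le r$. We delete candidates that are infeasible on their own.

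Let $y=(y_i)_{i\in\mathcal X\cup X'}$ be the random vector of outcomes given the data, and let $y^*$ be the reference value. The EI of $X$ is
$$G(X)=E\big[\max(\{y^*\}\cup\{y_i:i\in X\cup X'\})\big]-y^*.$$
Let $X^*$ be a best feasible set and $\mathrm{OPT}=G(X^*)$. Writing $a^+=\max(a,0)$, define
$$b=\max(\{y^*\}\cup\{y_i:i\in X'\}),\qquad g_i=(y_i-b)^+,\qquad F(X)=E\max_{i\in X}g_i,$$
with $F(\emptyset)=0$. Then $G(X)=G(\emptyset)+F(X)$, where $G(\emptyset)\ge0$ and $F$ is monotone and submodular.

**Structured Cost Functions.** A cost function is *r-uniform* if all experiments that consume a given resource consume equal amounts of it. It is a *partition cost function* if, in addition, the candidates are divided into types, and each resource is consumed either by all experiments or by exactly those of one type. Feasibility then amounts to a limit for each type and a limit on the total, so the feasible sets form a single matroid.

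**Predictive Distributions.** We assume that $y$ is *log-concave*, meaning that it has a log-concave density on some affine subspace. Every Gaussian vector qualifies, even with singular covariance.

For the algorithms, we assume that we can compute $\mu_i=E(y_i-y^*)^+$ and, when $\mu_i>0$, sample from the law of $y$ reweighted by $(y_i-y^*)^+/\mu_i$. For a GP, $\mu_i$ is the usual one-point EI. A reweighted sample consists of a one-dimensional draw of $y_i$ followed by a conditional Gaussian draw. We count these operations and real arithmetic at unit cost. Note that $\mu_i\le\mathrm{OPT}$ for every candidate.

## Clustered Rounding for Leaf Evaluation

**Fractional Solutions.** For $p\in[0,1]^{\mathcal X}$ and $t\ge0$, let
$$Z_t=\sum_i p_i\,\mathbf 1[g_i>t].$$
This is a random, nonincreasing, right-continuous function of $t$. Define
$$L(p)=E\int_0^\infty\min(1,Z_t)\,dt,\qquad H(p)=E\int_0^\infty(1-e^{-Z_t})\,dt.$$
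The function $L$ is concave and satisfies $L(\mathbf 1_X)=F(X)$, so it is a relaxation of $F$. Selecting each $i$ independently with probability $p_i$ gives expected value at least $H(p)$.

**Clusters.** We compare experiments only above a threshold that depends on $g$. Set
$$m=\frac83,\qquad \tau=\frac1m\int_0^\infty\min(m,Z_t)\,dt.$$
We have $Z_\tau\le m$, since otherwise right-continuity would make the integral exceed $m\tau$. Splitting the integral at $\tau$ therefore gives
$$\int_\tau^\infty Z_t\,dt=\int_0^\tau(m-Z_t)^+\,dt.\tag{1}$$

Give the pairs $(g,t)$ the product of the law of $g$ and Lebesgue measure, and let $B_i=\{(g,t):\tau<t<g_i\}$. The measures of $B_i\cap B_j$ and $B_i\cup B_j$ are
$$I_{ij}=E(\min(g_i,g_j)-\tau)^+,\qquad U_{ij}=E(\max(g_i,g_j)-\tau)^+.$$
We measure how well the experiments cluster by
$$W(p)=\frac85\Big(\sum_{i,j}p_ip_j\frac{I_{ij}^2}{U_{ij}}-2N(p)\Big),\qquad\text{where }N(p)=E\int_\tau^\infty(Z_t^2-1)^+\,dt.$$
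Sums run over ordered pairs, including $i=j$, and $0/0=0$.

The algorithms form clusters using a sample, so suppose for now that $g$ has finite support. Up to a null set, $\bigcup_iB_i$ then splits into polynomially many cells, on each of which $g$ and membership in every $B_i$ are constant. Give each cell an independent exponential clock whose rate is its measure. Label experiment $i$ by the cell of $B_i$ whose clock rings first. Experiments with the same label form a *cluster*, and each experiment with null $B_i$ forms its own cluster.

For $i$ in a cluster $\Gamma$, define
$$p_i'=\frac{p_i}{\max(1,\sum_{j\in\Gamma}p_j)},\qquad z_\Gamma(t)=\sum_{i\in\Gamma}p_i'\,\mathbf 1[g_i>t].$$

**State Evaluation Function.** We maximize a sampled version of $L$, form clusters, and apply one of two rules.

*Sampling rule.* Independently in each cluster, choose at most one member, choosing $i$ with probability $p_i'$. Then add each experiment $i$ independently with probability $p_i-p_i'$.

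*Intersection rule.* This rule is for matroid constraints. For each $g$ and $t>0$, let $\Gamma(g,t)$ be a cluster maximizing $z_\Gamma(t)$, with ties broken in a fixed order. Give experiment $i$ the weight
$$\omega_i=E\int_0^{g_i}\mathbf 1[i\in\Gamma(g,t)]\,dt.$$
Return a maximum-weight feasible set having at most one member in each cluster.

The complete algorithms, including the treatment of budget overruns, appear in the proof of Theorem 1.

**Approximation Bound.** We use four published results.

1. Marginals of log-concave functions are log-concave (Prékopa 1973).
2. If $h:\mathbb R^2\to[0,\infty)$ is log-concave and integrable with $h(0)>0$, then $K=\{x:2\int_0^\infty\lambda h(\lambda x)\,d\lambda\ge1\}$ is convex. Evenness of $h$ is not required (Ball 1988; Brazitikos et al. 2014, Section 2.5).
3. The intersection of two matroid polytopes is integral (Edmonds 1970), and a maximum-weight common independent set can be found in polynomial time.
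4. A point $p$ of a matroid polytope can be randomly rounded to an independent set in polynomial time, so that every monotone submodular function has expected value at least its value under independent selection with probabilities $p_i$ (pipage rounding; Calinescu et al. 2011).

Let $\varphi=(1+\sqrt5)/2$. Our first proposition says that if two experiments overlap only partly, then their gains must differ noticeably when both are positive.

**Proposition 1** *Let $y$ be log-concave, and let $u,v$ be Lipschitz concave functions of $y$ whose difference is affine. Put*
$$I=E\min(u,v)^+,\quad U=E\max(u,v)^+,\quad D=E\big[|u-v|\,\mathbf 1[u>0,\,v>0]\big].$$
*Then $I-I^2/U\le\varphi D$.*

**Proof.** *Smoothing:* Let $\xi,\xi'$ be standard Gaussians, independent of each other and of $y$. For $\kappa,\varepsilon>0$, replace $(u,v)$ by
$$(u-\kappa+\varepsilon\xi,\ \ v-\kappa+\varepsilon\xi-\varepsilon\xi').$$
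As $\varepsilon\to0$, the upper limit of the new $D$ is at most $E[|u-v|\,\mathbf 1[u,v\ge\kappa]]$, which is at most the original $D$. As $\varepsilon\to0$ and then $\kappa\to0$, the new $I,U$ tend to the original ones. Since $I-I^2/U$ is continuous on $0\le I\le U$, it suffices to treat the smoothed pair.

Let $\Phi$ be the standard normal distribution function. In terms of the original pair, define
$$h(a,s)=E\Big[\Phi\Big(\frac{u-\kappa-a}{\varepsilon}\Big)\,\frac1\varepsilon\,\Phi'\Big(\frac{s-u+v}{\varepsilon}\Big)\Big].$$
The expression in brackets is log-concave in $(y,a,s)$, so $h$ is log-concave by Prékopa's theorem. It is also positive, continuous, and nonincreasing in $a$.

From now on $u,v$ denote the smoothed pair. Then $h(a,\cdot)$ is the density of the measure $P(u>a,\ u-v\in\cdot)$. Exchanging $u$ and $v$ replaces $h(a,s)$ by $h(a-s,-s)$, which has the same properties.

*Passing to a convex set:* Put $V_1=Eu^+-I$ and $V_2=Ev^+-I$, so that $U=I+V_1+V_2$. Integrating over $a$ shows that
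$$I=\iint_{a>0,\ s<a}h,\qquad V_1=\iint_{0<a<s}h.$$
Splitting according to the sign of $u-v$ gives $D=D_1+D_2$, where
$$D_1=\int_0^\infty s\,h(s,s)\,ds,\qquad D_2=\int_0^\infty s\,h(0,-s)\,ds.$$
Write $\rho_1=\sqrt{2D_1}$ and $\rho_2=\sqrt{2D_2}$.

Apply Ball's theorem to the integrable function $h\,\mathbf 1[a\ge-1]$. The resulting convex set $K$ contains the origin in its interior and has three further properties.

- By polar coordinates, its areas in the cones $\{a>0,\,s<a\}$ and $\{0<a<s\}$ are $I$ and $V_1$.
- By the formula for $D_1$, the point $(\rho_1,\rho_1)$ is on its boundary.
- By the formula for $D_2$ and the monotonicity of $h$ in $a$, all its points with $a\ge0$ satisfy $s\ge-\rho_2$.

*Comparing areas:* The claim is immediate if $I\le\varphi D$, so assume $I>\varphi D$. A supporting line at $(\rho_1,\rho_1)$ gives a real $\theta$ such that
$$(1-\theta)a+\theta s\le\rho_1\quad\text{on }K.$$
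The trapezoid $\{0<a\le\rho_1,\ -\rho_2\le s<a\}$ has area $\rho_1^2/2+\rho_1\rho_2$. This is at most $\varphi D$, because $2\rho_1\rho_2\le\rho_1^2/\varphi+\varphi\rho_2^2$ and $1+1/\varphi=\varphi$.

If $\theta\le0$, the part of $K$ in the first cone lies in this trapezoid, contradicting $I>\varphi D$. If $\theta\ge1$, the part in the second cone satisfies $s\le\rho_1$, so $V_1\le\rho_1^2/2=D_1$.

If $0<\theta<1$, put $c=\theta/(1-\theta)$. The part in the first cone lies in the trapezoid together with a right triangle with legs $\rho_1+\rho_2$ and $c(\rho_1+\rho_2)$. The part in the second cone lies in the triangle with vertices $(0,0)$, $(\rho_1,\rho_1)$, and $(0,\rho_1/\theta)$. Hence
$$I\le\varphi D+2cD,\qquad V_1\le D_1(1+1/c).$$

In both possible cases,
$$V_1\le D_1\Big(1+\frac{2D}{I-\varphi D}\Big).$$
By symmetry the same bound holds with $V_2,D_2$. For $V=V_1+V_2$ we obtain
$$V(I-\varphi D)\le D\big(I+(2-\varphi)D\big)\le\varphi DI,$$
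where the last step uses $(\varphi-1)I>D$. Thus $IV\le\varphi D(I+V)=\varphi DU$. Since $I-I^2/U=IV/U$, this is the claim. □

The standard rounding bound is $H\ge(1-1/e)L$. The next proposition shows that when it is nearly tight, $W$ must be nearly as large as $L$.

**Proposition 2** *If $y$ is log-concave, then for every $p\in[0,1]^{\mathcal X}$,*
$$26H(p)+W(p)\ \ge\ (27-26/e)\,L(p).$$

**Proof.** *Applying Proposition 1:* Let $A=\{a:0\le a_i\le p_i,\ \sum_ia_i\le m\}$. Filling the largest gains first shows that
$$m\tau=\max_{a\in A}\sum_ia_ig_i=\max_{a\in A}\sum_ia_i(y_i-b).$$
Consequently
$$b+\tau=\max_{a\in A}\Big[\Big(1-\frac1m\sum_ia_i\Big)b+\frac1m\sum_ia_iy_i\Big].$$
This is a Lipschitz convex function of $y$, since $b$ is one and its coefficient is nonnegative. The functions $u_i=y_i-b-\tau$ are therefore concave. They have linear differences and satisfy $u_i^+=(g_i-\tau)^+$.

Apply Proposition 1 to each pair $(u_i,u_j)$, calling its last quantity $D_{ij}$. Counting pairs at each level $t$ gives
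$$\sum_{i,j}p_ip_jI_{ij}=E\int_\tau^\infty Z_t^2\,dt,\qquad \sum_{i,j}p_ip_jD_{ij}=2E\int_\tau^\infty Z_t(Z_\tau-Z_t)\,dt.$$
Hence $W(p)\ge E\int_\tau^\infty\chi(Z_t)\,dt$, where
$$\chi(z)=\tfrac85\big[z^2-2(z^2-1)^+-2\varphi z(Z_\tau-z)\big].$$
Define
$$\delta(z)=1-e^{-z}-(1-1/e)\min(1,z)\ge0,\qquad \psi(z)=26\delta(z)-\min(1,z).$$
Then $26H(p)-(27-26/e)L(p)=E\int_0^\infty\psi(Z_t)\,dt$. It is enough to prove, for each fixed outcome, that
$$\int_0^\infty\psi(Z_t)\,dt+\int_\tau^\infty\chi(Z_t)\,dt\ge0.$$
Put $\sigma=(Z_\tau-1)^+$ and $\nu=\frac{16\varphi}5\sigma-\frac35$. We show that, with $z=Z_t$,
$$\psi(z)+\chi(z)\ge-\nu z\quad(t>\tau),\qquad\quad \psi(z)\ge\nu(m-z)^+\quad(t<\tau).$$
By (1), the integrals of the two right sides cancel, so these inequalities finish the proof.

*Levels above $\tau$:* Since $Z_\tau\le1+\sigma$,
$$\psi(z)+\chi(z)+\nu z\ \ge\ \psi(z)+\tfrac85\big[z^2-2(z^2-1)^+-2\varphi z(1-z)\big]-\tfrac35z.\tag{2}$$
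For $z\le1$, the right side of (2) equals
$$26\delta(z)-\tfrac85(1+2\varphi)z(1-z).$$
The function $(1-e^{-z})/z=\int_0^1e^{-zs}\,ds$ is convex, and its tangent at $1$ gives $\delta(z)\ge(1-2/e)z(1-z)$. The expression is therefore nonnegative, because $26(1-2/e)>6.87$ and $\frac85(1+2\varphi)<6.78$.

For $z\ge1$, the right side of (2) equals
$$26\delta(z)+(z-1)\big[\tfrac85(\sqrt5\,z-1)-\tfrac35\big],$$
which is also nonnegative.

*Levels below $\tau$:* Here $z\ge Z_\tau$. If $z\le1$, then $\sigma=0$, and $\nu(m-z)\le-1\le\psi(z)$.

If $1\le z\le m$, put $s=z-1\ge\sigma$. Then
$$\nu(m-z)\le\Big(\frac{16\varphi}5s-\frac35\Big)\Big(\frac53-s\Big)\le-1+9.23\,s-5\,s^2,$$
while
$$\psi(z)=-1+\frac{26}e(1-e^{-s})\ge-1+\frac{26}e\Big(s-\frac{s^2}2\Big)\ge-1+9.56\,s-5\,s^2.$$

Finally, if $z\ge m$, then $(m-z)^+=0$ and $\psi(z)\ge-1+\frac{26}e(1-e^{-5/3})>0$. □

We next show that both rounding rules turn $W$ into value. This step does not use log-concavity, so it applies to a sampled distribution.

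**Proposition 3** *Let $g$ be any nonnegative random vector with finite support, and let $p\in[0,1]^{\mathcal X}$. With expectation over the clustering and rounding:*

*(a) The sampling rule returns $S$ with $E\,F(S)\ge H(p)+W(p)/26$.*

*(b) If the feasible sets form a matroid whose polytope contains $p$, the intersection rule returns a feasible $S$ with $E\,F(S)\ge W(p)$.*

**Proof.** Put $q_t=\sum_\Gamma z_\Gamma(t)^2$ and $\tilde q_t=q_t-(Z_t^2-1)^+$. We first show that, with expectation over both $g$ and the clusters,
$$\frac85\,E\int_\tau^\infty\tilde q_t\,dt\ge W(p).\tag{3}$$
A cell of $B_i\cap B_j$ is the common label of $i$ and $j$ exactly when its clock rings first in $B_i\cup B_j$. The probability of this is its measure divided by $U_{ij}$. In that event the total $p$-weight of the cluster is at most the value of $Z_t$ on the cell. Omitting pairs with $I_{ij}=0$ and using $I_{ij}\le U_{ij}$, we get
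$$
\begin{aligned}
E\int_\tau^\infty q_t\,dt&\ge\sum_{i,j}p_ip_j\frac{I_{ij}}{U_{ij}}\int_{B_i\cap B_j}\max(1,Z_t)^{-2}\\
&\ge\sum_{i,j}p_ip_j\frac{I_{ij}^2}{U_{ij}}-\sum_{i,j}p_ip_j\int_{B_i\cap B_j}\big(1-\max(1,Z_t)^{-2}\big).
\end{aligned}
$$
The last sum equals $N(p)$. Subtracting $N(p)$ once more gives (3).

*Sampling rule:* Fix the clusters, $g$, and $t$. Since $1-z\le e^{-z-z^2/2}$ on $[0,1]$, the probability that no selected gain exceeds $t$ is at most $e^{-Z_t-q_t/2}$. Thus
$$E\,F(S)\ge H(p)+E\int_\tau^\infty e^{-Z_t}(1-e^{-q_t/2})\,dt.$$
We claim that the integrand is at least $\frac4{65}\tilde q_t$. Note that $0\le q_t\le Z_t$. If $Z_t\ge\varphi$, then $\tilde q_t\le Z_t-Z_t^2+1\le0$. If $Z_t\le\varphi$, concavity in $q_t$ bounds the integrand below by
$$\frac{e^{-\varphi}(1-e^{-\varphi/2})}{\varphi}\,q_t\ge0.067\,q_t\ge\frac4{65}\tilde q_t.$$
Part (a) follows from (3), since $\frac4{65}\cdot\frac58=\frac1{26}$.

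*Intersection rule:* Let $w_t=\max_\Gamma z_\Gamma(t)$. The weights of experiments in different clusters measure disjoint regions, so $F(S)\ge\sum_{i\in S}\omega_i$. The vector $p'$ lies in the given matroid polytope and has total weight at most one in each cluster. By Edmonds' theorem, for fixed clusters,
$$F(S)\ge\sum_ip_i'\omega_i=E\int_0^\infty w_t\,dt.$$
Fix $g$ as well, and put $J=\int_\tau^\infty\tilde q_t\,dt$. By (3), it suffices to show that $\int_0^\infty w_t\,dt\ge\frac85J$. We may assume $J>0$, so that $\zeta=\min(1,Z_\tau)$ is positive.

The function $w_t$ is nonincreasing and at most one, and $q_t\le w_tZ_t$. For $t>\tau$ we therefore have
$$\tilde q_t\le w_tZ_t-(Z_t-1)^+\le w_t\min(1,Z_t)\le\zeta w_t.$$
Also, by (1),
$$J\le w_\tau\int_\tau^\infty Z_t\,dt\le(m-\zeta)\,\tau w_\tau\le(m-\zeta)\int_0^\tau w_t\,dt.$$
Combining these bounds gives
$$\int_0^\infty w_t\,dt\ge\frac J\zeta+\frac J{m-\zeta}=\frac{mJ}{\zeta(m-\zeta)}\ge\frac{mJ}{m-1}=\frac85J,$$
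because $\zeta(m-\zeta)$ is increasing on $[0,1]$. □

The EI may be exponentially small, so ordinary Monte Carlo estimates are not accurate enough. We use reweighted samples instead. A bar denotes a quantity computed under the sampled law.

**Proposition 4** *Let $P\subseteq[0,1]^{\mathcal X}$ be a nonempty rational polytope with a polynomial-time separation oracle, and let $0<\varepsilon<1$. In time polynomial in the input size and $1/\varepsilon$, we can compute $p\in P$ and a finitely supported law for $g$ such that, with probability at least $1-\varepsilon$, each of*
$$\max_PL-L(p),\qquad |\bar H(p)-H(p)|,\qquad |\bar W(p)-W(p)|,\qquad \max_{X\subseteq\mathcal X}|\bar F(X)-F(X)|$$
*is at most $\varepsilon\,\mathrm{OPT}$.*

**Proof.** Let $s=\sum_{i\in\mathcal X}(y_i-y^*)^+$ and $\mu=Es\le n\,\mathrm{OPT}$. The case $\mu=0$ is trivial. Otherwise choose $i$ with probability $\mu_i/\mu$, draw $y$ from the $i$-th reweighted law, and record $\bar g=\mu g/s$. This draws $y$ with relative density $s/\mu$, and $g=0$ whenever $s=0$. So every positively homogeneous function of degree one has the same mean at $\bar g$ as at $g$. Also $\sum_i\bar g_i\le\mu$.

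For fixed $X$ and $p$, each of $F,L,H,N,I_{ij},U_{ij}$ is the mean of such a function, with values between $0$ and $n^2\sum_ig_i$. Put $\beta=\varepsilon/(10n^2)$. By Hoeffding's inequality, an average of $M$ samples has error above $\beta\,\mathrm{OPT}$ with probability at most $2\exp(-2M\beta^2/n^6)$.

Under both the true and the sampled law, $L$ is $\mu$-Lipschitz in $\|p\|_\infty$. A union bound over a grid of mesh $\beta/n$ shows that, with probability at least $1-\varepsilon/2$, polynomially many samples approximate $L$ everywhere within $3\beta\,\mathrm{OPT}$. Maximizing the sampled $L$ over $P$ is a linear program. We solve it within $\beta\,\mathrm{OPT}$, rounding its data if necessary. The resulting $p$ has $\max_PL-L(p)\le7\beta\,\mathrm{OPT}$.

Now draw a fresh sample and return its empirical law. With probability at least $1-\varepsilon/2$, polynomially many samples give error at most $\beta\,\mathrm{OPT}$ in all $2^n$ values of $F$ and in $H,N,I_{ij},U_{ij}$ at this $p$. On the convex cone $0\le I\le U$, the partial derivatives of $I^2/U$ have absolute values at most $2$ and $1$. The error in $W$ is thus at most $\frac85(3n^2+2)\beta\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. □

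Combining the four propositions yields our main result.

**Theorem 1** *Consider any leaf with $n$ candidates and any $y^*$. Suppose that the outcomes are log-concave, with the sampling access described in the Problem Setup, as holds for every GP posterior. A randomized algorithm returns a feasible set $\hat X$ with*
$$E\,G(\hat X)\ge\alpha\cdot G(X^*)$$
*in each of the following cases.*

*(a) For any nonnegative cost function, in particular any r-uniform one, $\alpha=0.67$. The running time is $n^{O((|R|+1)^4)}$ times a polynomial in the input size.*

*(b) For any partition cost function, or any matroid constraint given by an independence oracle, $\alpha=0.645$. The running time is polynomial, whatever the number of resources.*

**Proof.** Let $\varepsilon$ be a sufficiently small absolute constant. Each algorithm produces a list of feasible sets and returns the one with the best estimated value. By the last estimate of Proposition 4, applied with a fresh sample, this choice costs $O(\varepsilon)\mathrm{OPT}$ in expectation. The failure event of any single use of Proposition 4 costs at most $\varepsilon\,\mathrm{OPT}$.

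*Part (b):* Apply Proposition 4 to the matroid polytope, obtaining $L(p)\ge F(X^*)-\varepsilon\,\mathrm{OPT}$. List two sets: the result of pipage rounding of $p$, and the result of the intersection rule for the sampled law. Their expected $F$-values are at least $H(p)$ and $W(p)-2\varepsilon\,\mathrm{OPT}$, respectively. Proposition 2, applied to the true law, gives
$$\max\big(H(p),W(p)\big)\ge\frac{26H(p)+W(p)}{27}\ge\Big(1-\frac{26}{27e}\Big)L(p)\ge0.6457\,L(p).$$
Since $G=G(\emptyset)+F$ with $G(\emptyset)\ge0$, we obtain $E\,G(\hat X)\ge(0.6457-O(\varepsilon))\mathrm{OPT}$.

*Part (a), algorithm:* Treat the limit $k$ as one more resource, so that there are $d=|R|+1$ budgets. Put
$$\eta=\frac{\varepsilon^4}{16d^3},\qquad \ell=\Big\lceil\frac d{\eta\varepsilon}\Big\rceil.$$
For each feasible set $X_0$ of size at most $\ell$, do the following.

1. Add $X_0$ to the running experiments, so that now $F(X)=G(X_0\cup X)-G(X_0)$. Let $r'$ be the remaining budgets.
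2. Keep only the candidates $i\notin X_0$ with $C_a(i)\le\eta r_a'$ for every resource $a$.
3. Apply Proposition 4 to $P=\{p:0\le p_i\le1,\ \sum_ip_iC(i)\le(1-\varepsilon)r'\}$, and obtain $S$ by the sampling rule for the sampled law.
4. List $X_0\cup S$ if it is feasible, and list $X_0$ otherwise.

Throughout, $\mathrm{OPT}$ denotes the original optimum. Proposition 4 still applies, since its proof needs only $\mu_i\le\mathrm{OPT}$. The enumeration gives the stated running time.

*Value before the feasibility test:* If $|X^*|\le\ell$, an optimal set is listed. Otherwise order $X^*$ greedily by marginal value, and consider the iteration in which $X_0$ consists of its first $\ell$ elements. By submodularity, every remaining $i\in X^*$ has $F(\{i\})\le\mathrm{OPT}/\ell$. Step 2 discards at most $d/\eta$ of these elements, losing at most $\varepsilon\,\mathrm{OPT}$. Scaling the indicator of the rest by $1-\varepsilon$ shows that
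$$\max_PL\ge\mathrm{OPT}-G(X_0)-2\varepsilon\,\mathrm{OPT}.$$
Propositions 3(a), 4, and 2 now give
$$
\begin{aligned}
E\,F(S)&\ge H(p)+W(p)/26-O(\varepsilon)\mathrm{OPT}\\
&\ge\Big(\frac{27}{26}-\frac1e\Big)L(p)-O(\varepsilon)\mathrm{OPT}\\
&\ge0.6705\,\big(\mathrm{OPT}-G(X_0)\big)-O(\varepsilon)\mathrm{OPT}.
\end{aligned}
$$

*Loss from the feasibility test:* Condition on $p$ and the clusters. Resources with $r_a'=0$ are unused and can be ignored. For the others, let $\Lambda_a$ be the amount consumed divided by $r_a'$, counting an experiment twice if both stages of the sampling rule choose it.

Each $\Lambda_a$ is a sum of independent variables in $[0,\eta]$, with mean at most $1-\varepsilon$ and variance at most $\eta$. In particular $E\Lambda_a^2\le1$. By Chebyshev's inequality, some budget is exceeded with probability at most
$$d\eta/\varepsilon^2=\varepsilon^2/(16d^2).$$

Give experiment $i$ the size $\sum_aC_a(i)/r_a'$, which is at most $d\eta\le1/2$. Filling unit bins one at a time splits $S$ into at most $1+2\sum_a\Lambda_a$ sets, each feasible together with $X_0$. By subadditivity,
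$$F(S)\le\Big(1+2\sum_a\Lambda_a\Big)\mathrm{OPT}.$$
By the Cauchy–Schwarz inequality, the expected value lost in step 4 is at most $(1+2d)\frac{\varepsilon}{4d}\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$.

After adding $G(X_0)$, the set listed in this iteration has expected EI at least $(0.6705-O(\varepsilon))\mathrm{OPT}$. Taking $\varepsilon$ small proves both parts. □

**Role of the Assumptions.** Some condition on the distribution is necessary. If $y^*=0$ and $y_i$ indicates whether a uniformly random element belongs to the $i$-th set of a set system, then maximizing $G$ is maximum coverage, for which beating $1-1/e$ by a constant is NP-hard (Feige 1998).

Part (a) cannot hold in time polynomial in $|R|$, even for r-uniform costs, unless NP = RP. This follows from the familiar fact that rare independent gains are nearly additive, which Liu (2026) also uses. Given a graph, create one experiment per vertex and one resource of capacity one per edge, and set $k=n$. The feasible sets are then the independent sets. Take independent standard Gaussian outcomes, no running experiments, and $y^*$ with $P(y_i>y^*)\le1/(2n)$. Counting only outcomes in which exactly one selected experiment exceeds $y^*$ gives the lower bound in
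$$\tfrac12|X|\,\mu_1\le G(X)\le|X|\,\mu_1.$$
A constant ratio for EI would therefore give a constant ratio for maximum independent set, which is NP-hard to achieve (Zuckerman 2007).

## Summary

We showed that leaf evaluation in BOR can be approximated beyond the $1-1/e$ limit of general submodular maximization. For finite candidate sets and GP posteriors, or other log-concave distributions with the stated sampling access, the expected ratio is $0.67$ under any fixed number of resource budgets and $0.645$ under any matroid. Both bounds come from one inequality, which forces a fractional solution to be either good for independent rounding or easy to cluster. The results are theoretical, and the enumeration in Theorem 1(a) is too large for direct use in a planner. We do not claim that either constant is optimal.
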